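\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newcommand{\kp}{\kappa}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\Mob}{Mob}

\newtheorem{definition}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Multiplicative Factorizations of the $\kp$-Lognormal Distribution and Their Sharp Resolution Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lognormal variable is a product of arbitrarily many independent factors with equal log-variances. We ask how finely its Kaniadakis deformation, the $\kp$-lognormal with parameters $(\mu,\sigma,\kp)$, can be factored. For every $\kp>0$ we prove that it is an exact product of infinitely many independent nonconstant factors, although no nonconstant factor can occur twice. We then determine how small the largest log-variance in an exact $N$-fold factorization can be. As $\kp\sigma\to0$ with $\mu/\sigma$ bounded, the answer is $(1+o(1))\,\sigma^2\max\{1/N,\pi^2\kp^2\sigma^2\}$, uniformly in $N$. Thus the lognormal behavior persists up to $(\pi\kp\sigma)^{-2}$ factors and then stops. The optimal factors are constructed by partitioning the complex zeros of the moment function. M\"obius inversion identifies the limiting zero density with that of a sum of independent random signs, and a stability theorem shows that positivity survives the passage to the true zeros. The stability theorem also yields an unconditional factorization of Riemann's $\xi$ function into infinitely many moment generating functions.
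\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{T}{he} usual reason for choosing a lognormal model is that the quantity of interest results from many small, independent, multiplicative effects~\cite{Mitz}. This explanation is exact at every resolution. For each $N$, a lognormal variable with log-variance $\sigma^2$ is the product of $N$ independent lognormal variables with log-variance $\sigma^2/N$. By Cram\'er's theorem it has no other kind of factor~\cite{LO}.

Hristopulos, Baxevani and Kaniadakis~\cite{HBK} obtained a model with a lighter upper tail by applying the $\kp$-exponential, instead of the exponential, to a normal variable. Their $\kp$-lognormal family contains the Birnbaum--Saunders fatigue-life law~\cite{BS}. They close by asking whether it can arise from multiplicative averaging of finitely many independent, identically distributed variables. This leads to a more basic question, which does not seem to have been raised: \emph{is a $\kp$-lognormal variable a product of independent effects at all, and if so, how small can these effects be made?}

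The classical arithmetic of probability laws~\cite{LO} does not settle this. Indecomposable laws are generic~\cite{PRV}, so proximity to the lognormal does not imply that any factor exists. When $\mu=0$, the moment function of the $\kp$-lognormal is a sum of two Bessel functions of the type used by P\'olya to model Riemann's $\xi$ function, and its zeros lie on a line~\cite{Polya}. Entire functions can be factored by partitioning their zeros, as in Yulmukhametov's solution of the Ehrenpreis problem~\cite{Yul}, but the resulting convolution factors need not be nonnegative. For distributions on finitely many integers, Klich~\cite{Klich} recently proved that coprime factorizations with strictly positive coefficients are locally stable. There, positivity amounts to finitely many inequalities. In our problem infinitely many zeros move at once, and positivity has to be preserved in tails that decay doubly exponentially.

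This paper gives three results. First, every $\kp$-lognormal variable is a product of infinitely many independent nonconstant factors. Second, for $\kp>0$ no two nonconstant factors in a factorization have the same law, so identically distributed averaging never gives the model exactly. Third, near the lognormal limit the log-variance can be spread evenly over $N$ factors precisely up to the threshold
\begin{equation}\label{eq:Nstar}
N_*\triangleq\frac{1}{(\pi\kp\sigma)^2}\,.
\end{equation}

Section~\ref{sec:back} fixes the notation and recalls two classical facts. Section~\ref{sec:zeros} locates the zeros of the moment function. Section~\ref{sec:pos} develops the stability of positivity and the comparison with sums of random signs. The factorization theorems are in Section~\ref{sec:fact}, and two applications are in Section~\ref{sec:app}. Section~\ref{sec:concl} lists what remains open. The appendices contain the longer proofs.

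\section{Methodological Background}\label{sec:back}

\subsection{Notation}

\begin{enumerate}
\item $X$ has the distribution $\kp{\rm LN}(\mu,\sigma,\kp)$, with $\mu\in\R$ and $\sigma,\kp>0$. That is, $X=\exp_\kp(Y)$, or equivalently $\ln X=\kp^{-1}\arcsinh(\kp Y)$, where $Y$ is normal with mean $\mu$ and variance $\sigma^2$.
\item MGF stands for moment generating function. The \emph{log-variance} of a positive variable is the variance of its logarithm. A \emph{random sign} takes the values $\pm1$ with probability $1/2$ each.
\item We use the reduced quantities
\[
a\triangleq\frac1{4\kp^2\sigma^2},\qquad \beta\triangleq\frac\mu\sigma,\qquad V\triangleq\frac{\ln X}{2\kp\sigma^2},\qquad M(z)\triangleq\EE[e^{zV}] .
\]
We call $M$ the \emph{moment function}. Note that $N_*=4a/\pi^2$.
\item The \emph{lognormal limit} is $\kp\sigma\to0$, that is $a\to\infty$, with $|\beta|\le\beta_0$ for a fixed $\beta_0$. It includes $\kp\to0$ at fixed $\mu$ and $\sigma$.
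\item Zeros are counted with multiplicity. $\Mob(\cdot)$ is the M\"obius function. $C$ denotes positive constants that may change from line to line.
\end{enumerate}

\subsection{The Moment Function}

The variable $W\triangleq V/a=2\arcsinh(\kp Y)$ has the density
\begin{equation}\label{eq:fW}
f_W(w)=\sqrt{\frac a{2\pi}}\;e^{-\beta^2/2}\cosh\frac w2\;\exp\left[-a(\cosh w-1)+2\beta\sqrt a\,\sinh\frac w2\right].
\end{equation}
Hence $M(z)=\int e^{azw}f_W(w)\,dw$ is entire. Since $|\arcsinh t-t|\le|t|^3/6$, in the lognormal limit
\begin{equation}\label{eq:var}
\Var\ln X=(1+o(1))\,\sigma^2,\qquad \Var V=(1+o(1))\,a .
\end{equation}

\subsection{Review of Factorizations}

\begin{definition}[Factorization and resolution]
A \emph{factorization} of $X$ is an identity in law $X\overset d=X_1\cdots X_N$ with independent positive $X_j$. The \emph{resolution} with $N$ factors is
\[
\Delta_N\triangleq\inf\ \max_{1\le j\le N}\Var\ln X_j\,,
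\]
where the infimum is over all such factorizations. For the lognormal, $\Delta_N=\sigma^2/N$.
\end{definition}

The next two facts are classical. The first can be found in~\cite{LO}, and the second is a form of the Mandelstam--Tamm inequality~\cite{MT}.

\begin{propo}[Factors inherit zeros]\label{p:inherit}
Let $V_1,V_2$ be independent, and let $V_1+V_2$ have an entire MGF of order one. Then the MGFs $F_1,F_2$ of $V_1,V_2$ are entire of order at most one. If $V_1$ is nonconstant, $F_1$ has infinitely many zeros.
\end{propo}

\begin{IEEEproof}
By Tonelli's theorem, $F_1$ and $F_2$ are finite on $\R$. The order bound follows from $|F_1(z)|\le F_1(\re z)$ and $F_2(x)\ge e^{x\EE[V_2]}$, and symmetrically for $F_2$. If $F_1$ has finitely many zeros, it equals $e^{mz}$ times a polynomial, with $m$ real. The polynomial is bounded on the imaginary axis, so it is constant.
\end{IEEEproof}

\begin{propo}[A zero requires variance]\label{p:MT}
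If $U$ has finite variance and $\EE[e^{iyU}]=0$, then $y^2\Var U\ge\pi^2/4$. Equality holds only if $(2y/\pi)(U-\EE[U])$ is a random sign.
\end{propo}

\begin{IEEEproof}
The function $\cos t+t^2/\pi$ has minimum $\pi/4$, attained only at $t=\pm\pi/2$. Put $t=y(U-\EE[U])$ and take expectations.
\end{IEEEproof}

\section{Zeros of the Moment Function}\label{sec:zeros}

The zeros of $M$ are nonreal and occur in conjugate pairs. Let $n_M(r)$ count those in the upper half-plane with modulus at most $r$. Put $n_0(r)\triangleq0$ for $r\le1$, and for $r\ge1$ put
\begin{equation}\label{eq:n0}
n_0(r)\triangleq\frac1\pi\int_1^r\arccosh g\;dg=\frac{r\ln r+(\ln2-1)\,r}{\pi}+O(1).
\end{equation}

\begin{theorem}[Location and number of zeros]\label{t:zeros}
Fix $a_0>0$ and $\beta_0\ge0$. Let $\eta_0\triangleq1/150$ and $\Lambda_r\triangleq a(1+r)$. For $a\ge a_0$, $|\beta|\le\beta_0$, and $\Lambda_r$ larger than a constant depending only on $a_0,\beta_0$, the following hold.
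\begin{enumerate}
\item Every zero $\zeta$ of modulus $r$ satisfies $|\re\zeta|\le r\Lambda_r^{-\eta_0}$ and $r\ge1-\Lambda_r^{-\eta_0}$.
\item $|n_M(r)-a\,n_0(r)|\le\Lambda_r^{1-\eta_0}$.
\end{enumerate}
Moreover, $M$ has order one.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:zeros}.
\end{IEEEproof}

\begin{theorem}[Large zeros are simple]\label{t:simple}
For all $\mu\in\R$ and $\sigma,\kp>0$, the function $M$ has only finitely many multiple zeros.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:simple}.
\end{IEEEproof}

\begin{rem}[On the centered case]
For $\mu=0$, \eqref{eq:fW} gives $M(z)=\sqrt{a/2\pi}\,e^a\,[K_{az+1/2}(a)+K_{az-1/2}(a)]$, where $K_\nu$ is the modified Bessel function of the second kind. P\'olya's argument~\cite{Polya} then puts all zeros on the imaginary axis. Theorem~\ref{t:zeros} gives weaker localization, but it allows $\mu\ne0$ and its count is uniform in $a$.
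\end{rem}

\section{Positivity under Displacement of Zeros}\label{sec:pos}

\subsection{Regular Sequences}

\begin{definition}[Regular and positive sequences]\label{d:reg}
Let $A\ge1$ and $0<\eta<1$. A sequence $Z=(\zeta_k)$ in the open upper half-plane, with counting function $n(r)\triangleq\#\{k:|\zeta_k|\le r\}$, is \emph{$(A,\eta)$-regular} if
\[
|\zeta_k|\ge1/A,\qquad|\re\zeta_k|\le A|\zeta_k|^{1-\eta},\qquad|n(r)-c\,r\ln r-d\,r|\le Ar^{1-\eta}\quad(r\ge1),
\]
for some $c\in[1/A,A]$ and $|d|\le A$. The sequence is \emph{positive} if
\begin{equation}\label{eq:FZ}
F_Z(z)\triangleq\prod_k\Big(1-\frac z{\zeta_k}\Big)\Big(1-\frac z{\bar\zeta_k}\Big)
=\prod_k\Big(1-2z\re\frac1{\zeta_k}+\frac{z^2}{|\zeta_k|^2}\Big)
\end{equation}
is the MGF of a continuous, strictly positive density on $\R$.
\end{definition}

At the cost of a larger constant, one may decrease $\eta$ and use the counting estimate for all $r>0$. By Theorem~\ref{t:zeros} and Hadamard's theorem, the upper zeros of $M$ form a regular sequence $Z$, and $M(z)=e^{mz}F_Z(z)$ with $m$ real. This sequence is positive by~\eqref{eq:fW}.

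\begin{theorem}[Stability of positivity]\label{t:stab}
(i) If $Z$ is $(A,\eta)$-regular, then $F_Z(z)=\int e^{zt}f_Z(t)\,dt$ for a bounded real-analytic function $f_Z$. There is $T=T(A,\eta)$ such that $f_Z(t)>0$ for $|t|\ge T$.

(ii) Let $Z_1,Z_2,\ldots$ be $(A,\eta)$-regular with the same $A,\eta$. Suppose that $F_{Z_m}$ converges pointwise on the imaginary axis to the MGF of a continuous, strictly positive density. Then $Z_m$ is positive for all large $m$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:stab}.
\end{IEEEproof}

\begin{lemma}[Small displacements]\label{l:move}
Let $Z_0=(ir_k)$ be $(A,\eta)$-regular with $r_k\ge1$. Suppose that $|\zeta_k-ir_k|\le\epsilon\,r_k^{1-\eta}$ for all $k$, where $\epsilon\le1/2$. Then $Z=(\zeta_k)$ is $(A',\eta/2)$-regular with the same $c,d$, and $F_Z-F_{Z_0}=O(\epsilon)$ on each compact set. Apart from the compact set, the constants depend only on $A,\eta$.
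\end{lemma}

\begin{IEEEproof}
We have $\im\zeta_k\ge r_k/2$ and $|\re\zeta_k|\le(2|\zeta_k|)^{1-\eta}$. The counting function of $Z$ at $r$ lies between the values of that of $Z_0$ at $r\pm r^{1-\eta}$, so it changes by $O(r^{1-\eta}\ln 2r)$. Finally, $|1/\zeta_k-1/(ir_k)|\le2\epsilon\,r_k^{-1-\eta}$, and these bounds sum to $O(\epsilon)$. The last claim now follows from~\eqref{eq:FZ}.
\end{IEEEproof}

\subsection{Sums of Random Signs}

A random sign multiplied by $\pi/(2h)$ has the MGF $\cosh(\pi z/2h)$, whose upper zeros are $ih,3ih,5ih,\ldots$. By Proposition~\ref{p:MT}, it produces the zero $ih$ with the least possible variance. We therefore try to write the zero density in~\eqref{eq:n0} as a superposition of such progressions. The only candidate for the density of the values $h$ is
\[
b(g)\triangleq\frac1\pi\sum_{n\le g,\ n\text{ odd}}\frac{\Mob(n)}n\,\arccosh\frac gn\,,\qquad\text{with primitive}\quad B(g)\triangleq\int_1^gb(t)\,dt .
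\]
The construction is possible because $b$ turns out to be positive.

\begin{lemma}[Positivity of the M\"obius inverse]\label{l:mob}
We have $0<b<1$ on $(1,\infty)$ and $b\ge0.6/\pi$ on $[3,\infty)$. For $r,g\ge1$,
\begin{equation}\label{eq:mob}
\sum_{n\le r,\ n\text{ odd}}B(r/n)=n_0(r),\qquad\qquad\int_g^\infty\frac{b(t)}{t^2}\,dt\ \ge\ \frac4{\pi^2g^2}\,.
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{a:mob}.
\end{IEEEproof}

In particular, $B$ is an increasing homeomorphism of $[1,\infty)$ onto $[0,\infty)$, and $s\le B^{-1}(s)\le C(1+s)$.

\begin{lemma}[Zeros of a sum of signs]\label{l:signs}
Let $\alpha>0$ and $1\le h_1\le h_2\le\cdots$. Suppose that
\[
\psi(g)\triangleq\#\{j:h_j\le g\}-\alpha B(g)
\]
satisfies $|\psi|\le2$ on $[1,\infty)$. Let $Z(h)$ consist of the points $inh_j$ with $j\ge1$ and odd $n\ge1$. For $r\ge1$ its counting function is
\begin{equation}\label{eq:count}
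\alpha\,n_0(r)+\frac r2\int_1^\infty\frac{\psi(g)}{g^2}\,dg+O\big(1+\sqrt{\alpha r}\,\big),
\end{equation}
with an absolute constant. Hence $Z(h)$ is $(A,1/2)$-regular, uniformly for $\alpha$ in compact subsets of $(0,\infty)$. It is positive, and the corresponding density has variance $(\pi^2/4)\sum_jh_j^{-2}$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:mob}, the counting function is $\alpha n_0(r)+\sum\psi(r/n)$, summed over odd $n\le r$. This is a Riemann sum of mesh $2$ for $\frac12\int_0^r\psi(r/t)\,dt$, which is the middle term of~\eqref{eq:count}. If $r<\alpha$, the sum and the integral are both $O(r)=O(\sqrt{\alpha r})$. Otherwise put $G=\sqrt{r/\alpha}$. The range $t<r/G$ contributes $O(1+r/G)$ to each. On the remaining range they differ by $O(1+\alpha G)$, since the variation of $\psi$ on $[1,G]$ is at most $2\alpha G+4$. This proves~\eqref{eq:count}.

The function $F_{Z(h)}=\prod_j\cosh(\pi z/2h_j)$ is the MGF of $(\pi/2)\sum_j\varepsilon_j/h_j$, with independent random signs $\varepsilon_j$. The even-indexed and odd-indexed subsequences satisfy the hypothesis with $\alpha/2$. By Theorem~\ref{t:stab}(i), both subseries have bounded continuous densities. Both also have support $\R$. Indeed, their coefficients tend to zero and are not summable, so greedily chosen signs bring the partial sums arbitrarily close to any point, while the variance of the remainder tends to zero. The convolution of the two densities is therefore continuous and strictly positive.
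\end{IEEEproof}

\section{Factorizations of the $\kp$-Lognormal Distribution}\label{sec:fact}

\subsection{Existence and Non-Repetition of Factors}

\begin{theorem}[Splitting]\label{t:split}
Every regular positive sequence $Z$ can be partitioned into two regular positive sequences. Consequently, the law with MGF $F_Z$ is that of a convergent series of infinitely many independent variables with strictly positive real-analytic densities.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:split}.
\end{IEEEproof}

\begin{theorem}[Factors for arbitrary parameters]\label{t:all}
Let $\mu\in\R$ and $\sigma,\kp>0$.
\begin{enumerate}
\item $X$ has the law of an almost surely convergent product of infinitely many independent variables, each with a strictly positive real-analytic density on $(0,\infty)$.
\item In no factorization of $X$ do two nonconstant factors have the same law, even up to a constant multiple. In particular, $X$ is not a product or geometric mean of $N\ge2$ independent, identically distributed positive variables.
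\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first claim, apply Theorem~\ref{t:split} to the upper zeros of $M$. For the second, Proposition~\ref{p:inherit} shows that a repeated nonconstant factor would give $M$ infinitely many multiple zeros. This contradicts Theorem~\ref{t:simple}.
\end{IEEEproof}

\subsection{The Resolution Limit}

\begin{theorem}[Sharp resolution]\label{t:main}
In the lognormal limit, uniformly over all integers $N\ge1$,
\begin{equation}\label{eq:main}
\Delta_N=(1+o(1))\;\sigma^2\max\Big\{\frac1N,\ \pi^2\kp^2\sigma^2\Big\}=(1+o(1))\,\frac{\sigma^2}{\min\{N,N_*\}}\,.
\end{equation}
The upper bound is achieved by factors with strictly positive real-analytic densities.

Moreover, along any sequence of factorizations whose largest log-variance is $(1+o(1))\,\sigma^2/N_*$, one can choose a factor $X_j$ from each so that $(\ln X_j-\EE[\ln X_j])/(\pi\kp\sigma^2)$ converges in law to a random sign.
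\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:main}.
\end{IEEEproof}

\begin{rem}[On the meaning of $\kp$]
For $N\le N_*$, the log-variances of the optimal factors are at most $(1+o(1))\sigma^2/N$ and add up to $(1+o(1))\sigma^2$. So all but $o(N)$ of them are asymptotically equal. Beyond $N_*$, further factors bring no improvement to leading order: some factor always has a logarithm with standard deviation at least $(1-o(1))\,\pi\kp\sigma^2$. The parameter that was introduced to shorten the tail thus also sets the size of the largest unavoidable multiplicative effect.
\end{rem}

\section{Applications}\label{sec:app}

\subsection{The Birnbaum--Saunders Law}

For $\kp=1/2$ and $\mu=0$, the variable $X^{1/2}-X^{-1/2}$ is centered normal with variance $\sigma^2$. This defines the Birnbaum--Saunders law with shape $\sigma$~\cite{BS}. Theorem~\ref{t:all} applies for every shape. As $\sigma\to0$, Theorem~\ref{t:main} gives the threshold $N_*=4/(\pi\sigma)^2$ and the finest resolution $(1+o(1))\,\pi^2\sigma^4/4$.

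\subsection{Riemann's $\xi$ Function and the Brownian Excursion}

Let $\xi(s)=\frac12s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s)$, and let $\mathcal H$ be $\sqrt{2/\pi}$ times the height of a standard Brownian excursion. Then $\EE[\mathcal H^s]=2\xi(s)$ for all complex $s$, and $\mathcal H$ has a continuous, strictly positive density on $(0,\infty)$~\cite{BPY}. Infinite and quasi-infinite divisibility of the tilted laws of $\ln\mathcal H$ are studied in~\cite{Nakamura,LA}. Theorem~\ref{t:split} settles their decomposability.

The function $\xi$ has order one, and its zeros are nonreal and lie in $0<\re s<1$. The number with ordinate in $(0,r]$ is $\frac r{2\pi}\ln\frac r{2\pi e}+O(\ln r)$~\cite{Titch}. Its upper zeros therefore form a regular positive sequence. Hence $2\xi$ is an infinite product of MGFs of strictly positive densities, and the excursion height is a product of infinitely many independent nonconstant variables. Exponential tilting preserves this factorization. The argument does not use the Riemann hypothesis.

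\section{Conclusion}\label{sec:concl}

The $\kp$-deformation preserves the representation of a lognormal variable as a product of infinitely many independent effects. It forbids identical effects, and near the lognormal limit it caps the number of equally important effects at $(1+o(1))(\pi\kp\sigma)^{-2}$. Two questions are left open.

\paragraph{Resolution away from the lognormal limit} Theorem~\ref{t:all} holds for all parameters, whereas~\eqref{eq:main} is asymptotic and assumes that $\mu/\sigma$ is bounded. We have not determined the constant when $\kp\sigma\to0$ with $\kp\mu$ fixed and nonzero.

\paragraph{Explicit factors} Our factors are specified by their zeros, and their densities by Fourier inversion. We do not know whether any nontrivial factor has a closed form.

\appendices

\section{Locating and Counting the Zeros}\label{a:zeros}

\begin{IEEEproof}[Proof of Theorem~\ref{t:zeros}]
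Constants depend only on $a_0,\beta_0$. Write $z=\sinh w_0$, where $w_0=p+iq$ and $|q|\le\pi/2$. Put
\[
\Lambda\triangleq a\cosh p,\qquad u(z)\triangleq\re\,(zw_0-\cosh w_0+1).
\]
Since $|z|^2=\sinh^2p+\sin^2q$, we have $\Lambda_{|z|}/2\le\Lambda\le\Lambda_{|z|}$.

\paragraph{Saddle-point estimate} We claim that, for large $\Lambda$,
\begin{equation}\label{eq:saddle}
\ln|M(z)|=a\,u(z)+O(\sqrt\Lambda)\qquad\text{whenever }\cos q\ge\Lambda^{-1/30}.
\end{equation}
By~\eqref{eq:fW} the path of integration can be moved to $w=w_0+v$, $v\in\R$. This gives
\[
M(z)=e^{azw_0}f_W(w_0)\,I,\qquad I\triangleq\int_\R e^{-Q(v)+P(v)}\,\frac{\cosh\frac{w_0+v}2}{\cosh\frac{w_0}2}\,dv,
\]
\[
Q(v)\triangleq a\left[\cosh w_0\,(\cosh v-1)+\sinh w_0\,(\sinh v-v)\right],\qquad P(v)\triangleq2\beta\sqrt a\left[\sinh\tfrac{w_0+v}2-\sinh\tfrac{w_0}2\right].
\]
We use $|\cosh\frac w2|^2,\,|\sinh\frac w2|^2\le\cosh\re w$ and $|\cosh\frac{w_0}2|^2\ge\frac12\cosh p$. They show that the factor in front of $I$ has log-modulus $au(z)+O(\sqrt\Lambda)$, and that the quotient in $I$ has modulus at most $\sqrt2\,e^{|v|/2}$.

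For real $v$ we have $\re Q(v)=D(v)\cos q$, where $D(v)\triangleq a\int_0^v(v-t)\cosh(p+t)\,dt$. The inequality $\cosh(s+t)\ge e^{-|t|}\cosh s$ gives
\[
D(v)\ge\tfrac13\Lambda\min\{v^2,|v|\},\qquad\text{and}\qquad D(v)\ge\tfrac14a\cosh(p+v)\quad\text{if }|v|\ge1 .
\]
Treating $|v|\le1$ and $|v|\ge1$ separately, we obtain $|P|\le C\sqrt D$. Let $h=\Lambda^{-2/5}$. For $|v|\ge h$ we have $D\ge\Lambda^{1/5}/3$, so $|P|\le\frac12D\cos q$. This range therefore contributes $O(e^{-\Lambda^{1/6}/C})$ to $I$.

Put $\lambda=a\cosh w_0$, $\ell=\beta\sqrt a\cosh\frac{w_0}2$ and $v_*=\ell/\lambda$. Then $\Lambda^{29/30}\le\re\lambda\le|\lambda|\le\Lambda$ and $v_*=O(\Lambda^{-7/15})=o(h)$. For complex $|v|\le2h$, Taylor's formula shows that the integrand of $I$ equals
\[
\exp\Big[\frac{\ell^2}{2\lambda}-\frac\lambda2(v-v_*)^2\Big]\big(1+O(\Lambda^{-1/5})\big).
\]
Move the segment $[-h,h]$ to $v_*+[-h,h]$. On the two connecting segments, $\re[\lambda(v-v_*)^2]\ge\Lambda^{1/6}-O(\Lambda^{2/15})$. On the moved segment, the error term gives a relative error $O(\Lambda^{-1/5}\sqrt{|\lambda|/\re\lambda})=o(1)$. Thus
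\[
I=e^{\ell^2/2\lambda}\sqrt{2\pi/\lambda}\;(1+o(1))+O(e^{-\Lambda^{1/6}/C}).
\]
The real part of $\ell^2/\lambda=\frac12\beta^2(1+1/\cosh w_0)$ is nonnegative and $O(\Lambda^{1/30})$. This proves~\eqref{eq:saddle}.

\paragraph{Location and growth} By~\eqref{eq:saddle}, a zero with large $\Lambda$ has $\cos q<\Lambda^{-1/30}$. The first claim follows from
\[
|\re z|=|\sinh p|\cos q\le|z|\cos q,\qquad|z|\ge|\sin q|\ge1-\cos q .
\]
Applying~\eqref{eq:saddle} at $z=\pm4r$, and using $|M(z)|\le M(\re z)$ and the convexity of $M$ on $\R$, gives
\[
\mathcal M\triangleq\ln\max_{|z|\le4r}|M(z)|=O(\Lambda_r\ln\Lambda_r).
\]
Together with~\eqref{eq:saddle}, this shows that $M$ has order one.

\paragraph{Counting} The $L^2(d\theta)$ norm of $\ln|M(re^{i\theta})|$ is $O(\mathcal M)$. To see this, apply the Poisson--Jensen formula in $|z|<2r$ and recall that $M(0)=1$. The Poisson term is $O(\mathcal M)$ on $|z|=r$. There are $O(\mathcal M)$ zeros in the disk, and the Green function of each has bounded $L^2(d\theta)$ norm on $|z|=r$.

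The part of this circle not covered by~\eqref{eq:saddle} has angular measure $O(\Lambda_r^{-1/30})$, and $au=O(\Lambda_r\ln\Lambda_r)$ on the whole circle. By the Cauchy--Schwarz inequality, the circular means of $\ln|M|$ and $au$ differ by $O(\Lambda_r^{59/60}\ln\Lambda_r)$.

The function $u$ is locally Lipschitz, vanishes at $0$, and is harmonic off the rays $\{iy:|y|\ge1\}$. Its derivative with respect to $\re z$ is $p$, which jumps by $2\arccosh|y|$ across the rays. Its Riesz measure is therefore $\pi^{-1}\arccosh|y|\,dy$ on the rays. Jensen's formula, applied to $M$ and to $u$, gives
\[
\int_0^r\frac{n_M(t)-an_0(t)}t\,dt=O(\Lambda_r^{59/60}\ln\Lambda_r).
\]
Take differences between $r$ and $re^{\pm\delta}$, where $\delta=\Lambda_r^{-1/120}$. The function $n_M$ is monotone, and $an_0$ changes by $O(\delta\Lambda_r\ln\Lambda_r)$ on these intervals. Hence $n_M(r)-an_0(r)=O(\Lambda_r^{119/120}\ln\Lambda_r)$, which implies the second claim.
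\end{IEEEproof}

\section{Proof that Large Zeros Are Simple}\label{a:simple}

\begin{IEEEproof}[Proof of Theorem~\ref{t:simple}]
Fix $a,\beta$ and put $\nu=az=x+iy$. We let $y\to+\infty$ in the region $|x|\le y/\ln^2y$. By Theorem~\ref{t:zeros}, this region contains the unit disk around each large upper zero. Write
\[
M(\nu/a)=I_+(\nu)+I_-(\nu),\qquad I_+(\nu)\triangleq\int_{3\pi i/4}^{+\infty}e^{\nu w}f_W(w)\,dw,\qquad I_-(\nu)\triangleq\int_{-\infty}^{3\pi i/4}e^{\nu w}f_W(w)\,dw .
\]
Substitute $w=\ln(2\nu/a)+v$ in $I_+$, and let $\varphi(v)=e^v-1-v$. Along a path with $\re w\ge0$, \eqref{eq:fW} gives
\[
I_+=C\Big(\frac{2\nu}a\Big)^{\nu+1/2}e^{-\nu+\beta\sqrt{2\nu}}\int\exp\Big[-\nu\varphi(v)+\beta\sqrt{2\nu}\,(e^{v/2}-1)+\frac v2\Big]\big(1+O(e^{-\re w/2})\big)\,dv .
\]
The path starts at $v=-\ln|2\nu/a|+i(\pi/4+o(1))$. Take it vertically to $\im v=\pi/4$, horizontally to $(-1+i)\pi/4$, diagonally to $(1-i)\pi/4$, and horizontally to infinity. The last ray is admissible because $\im w=\pi/4+o(1)$ on it. Inspection of the four pieces gives
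\[
H(v)\triangleq\re[i\varphi(v)]=\im v-e^{\re v}\sin\im v\ \ge\ C^{-1}\min\{1,|v|^2\}\max\{1,e^{\re v}\},
\]
and $|\varphi|\le CH\ln y$. Hence $\re[\nu\varphi]\ge yH/2$ and $|\sqrt\nu\,(e^{v/2}-1)|\le C\sqrt{yH}$.

The pieces other than the diagonal are thus exponentially small. On the diagonal put $v=e^{-i\pi/4}t/\sqrt y$. By dominated convergence, $\sqrt\nu$ times the integral tends to $\int_\R e^{-t^2/2+\beta t/\sqrt2}\,dt>0$. Therefore
\[
I_+(\nu)=C\,(2\nu/a)^\nu e^{-\nu+\beta\sqrt{2\nu}}\,(1+o(1)).
\]
At a large zero of $M$, it follows that $I_+\ne0$, and Cauchy's estimate gives $I_+'/I_+=\ln|\nu|+O(1)$. The symmetry $I_-(\nu;\beta)=\overline{I_+(-\bar\nu;-\beta)}$ gives $I_-'/I_-=-\ln|\nu|+O(1)$. Since $I_-=-I_+$ at the zero, we get $I_+'+I_-'=I_+\,(2\ln|\nu|+O(1))\ne0$.
\end{IEEEproof}

\section{Proof of the Stability of Positivity}\label{a:stab}

\begin{IEEEproof}[Proof of Theorem~\ref{t:stab}]
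All estimates are uniform over $(A,\eta)$-regular sequences. Write $F=F_Z$. The reflection $\zeta\mapsto-\bar\zeta$ preserves regularity, so it suffices to treat $\re z\ge0$ and the right tail.

\paragraph{Growth} Let $F^0(z)\triangleq\prod_k(1+z^2/|\zeta_k|^2)$ and $\Psi(z)\triangleq\pi c\,z\ln z+\pi d\,z$. For $\re z>0$ and $r>0$ we have $|r^2+z^2|\ge(r^2+|z|^2)\re z/|z|$. Hence
\begin{equation}\label{eq:F0}
\ln F^0(z)=\int_0^\infty\frac{2z^2\,n(r)}{r(r^2+z^2)}\,dr=\Psi(z)+O\Big(\frac{|z|^{2-\eta}}{\re z}\Big).
\end{equation}
The quotient of corresponding factors of $F$ and $F^0$ is $1-2z\re\zeta/(z^2+|\zeta|^2)$. If $|\arg z|\le\pi/4$, or if $|\zeta|>2|z|$, it differs from $1$ by $O(|z||\zeta|^{1-\eta}/(|z|^2+|\zeta|^2))$. For large $|z|$ each of these bounds is $O(|z|^{-\eta})$, and their sum is $O(|z|^{1-\eta}\ln|z|)$. Therefore
\begin{equation}\label{eq:sector}
K(z)\triangleq\ln F(z)=\Psi(z)+o(|z|),\qquad|\arg z|\le\pi/4,\quad|z|\to\infty .
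\end{equation}

For arbitrary large $z$ with $\re z\ge0$, put $z'=z+|z|^{1-\eta/2}$. Then $|z-is|\le|z'-is|$ for all real $s$. If $|\zeta|\le2|z|$, then $\big|\zeta-i|\zeta|\big|\le C|z|^{1-\eta}$, so
\[
|z-\zeta|\le\big|z'-i|\zeta|\big|\,\big(1+C|z|^{-\eta/2}\big),
\]
and likewise for $\bar\zeta$ and $-i|\zeta|$. There are $O(|z|\ln|z|)$ such zeros, and the others are covered by the quotient estimate. Thus $\ln|F(z)|\le\ln|F^0(z')|+o(|z|)$. Since $\Psi(z')=\Psi(z)+o(|z|)$, \eqref{eq:F0} yields
\begin{equation}\label{eq:upper}
\ln|F(z)|\le\re\Psi(z)+o(|z|),\qquad\re z\ge0 .
\end{equation}

In particular, $|F(x+iy)|\le Ce^{-|y|/A}$ in every fixed vertical strip. The function
\[
f_Z(t)\triangleq\frac1{2\pi}\int_\R F(x+iy)\,e^{-(x+iy)t}\,dy
\]
is consequently independent of $x$, real, bounded and analytic. It decays faster than every exponential, and by Fourier inversion its Laplace transform is $F$.

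\paragraph{Positivity of the tails} We use saddle-point inversion, as in~\cite{Daniels}. By~\eqref{eq:sector} and Cauchy's estimates, for $x\to+\infty$ and $|y|\le x/2$,
\[
K'(x)=\pi c\ln x+O(1),\qquad K''(x+iy)=\frac{\pi c}{x+iy}+o(1/x).
\]
At $t=K'(x)$ we have
\[
2\pi\,e^{xt}\,\frac{f_Z(t)}{F(x)}=\int_\R\frac{F(x+iy)}{F(x)}\,e^{-iyK'(x)}\,dy .
\]
For $|y|\le x/2$, the integrand is $\exp[-\int_0^y(y-s)K''(x+is)\,ds]$. Its modulus is at most $e^{-cy^2/x}$, because $\re K''\ge2c/x$ there. After rescaling $y$ by $\sqrt x$, dominated convergence shows that this range contributes $(1+o(1))\sqrt{2x/c}$.

For $|y|\ge x/2$, \eqref{eq:sector} and~\eqref{eq:upper} give
\[
\ln\frac{|F(x+iy)|}{F(x)}\le-\pi c\,x\int_0^{|y|/x}\arctan s\,ds+o(|y|)\le-\frac{c|y|}2 ,
\]
so this range contributes $o(1)$. Hence $f_Z(K'(x))>0$ for $x\ge x_0(A,\eta)$. The function $K'$ is continuous and tends to infinity, and $K'(x_0)$ is uniformly bounded. This proves (i).

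\paragraph{Convergence} In (ii), the uniform bound on the imaginary axis and dominated convergence show that $f_{Z_m}$ converges uniformly to the limiting density. That density has a positive minimum on $[-T,T]$, so $f_{Z_m}>0$ there for large $m$. Outside this interval (i) applies. Finally, $\int f_{Z_m}=F_{Z_m}(0)=1$.
\end{IEEEproof}

\section{Positivity of the M\"obius Inverse}\label{a:mob}

\begin{IEEEproof}[Proof of Lemma~\ref{l:mob}]
For functions on $[1,\infty)$, let $\mathcal Tf(x)\triangleq\sum f(x/n)/n$, summed over odd $n\le x$. By M\"obius inversion, $\mathcal T^{-1}$ is the same sum with $\Mob(n)$ inserted. Thus $S\triangleq\pi b$ satisfies $\mathcal TS=\arccosh$, and integration gives the identity in~\eqref{eq:mob}.

\paragraph{Pointwise bounds} We compare $S$ with $f(x)=2-2\gamma/x$, where $\gamma$ is Euler's constant. Let $J=\lfloor(x+1)/2\rfloor$ be the number of odd integers up to $x$. Then
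\[
\sum_{j=1}^J\frac2{2j-1}=\ln(4J)+\gamma+e_J,\qquad e_J\triangleq\sum_{j\ge J}\Big[\ln\frac{j+1}j-\frac2{2j+1}\Big].
\]
Expanding the logarithm in powers of $1/(2j+1)$ shows that each bracket is positive and at most
\[
\frac1{6j(j+1)(2j+1)}\le\frac1{24}\Big[\frac1{j^2}-\frac1{(j+1)^2}\Big].
\]
So $0<e_J\le1/(24J^2)\le1/(8x)$. With $y=2J/x\in(2/3,2]$, we have
\[
E(x)\triangleq\arccosh x-\mathcal Tf(x)=\ln\frac{1+\sqrt{1-x^{-2}}}2+\big[\gamma(y-1)-\ln y\big]-e_J .
\]
The first term has modulus at most $(\ln2)/x^2$, since $(1+\sqrt{1-t})/2\ge1-t/2\ge2^{-t}$ on $[0,1]$. The second has modulus at most $0.65/x$, since $|y-1|\le1/x$ and $0.69<\ln y/(y-1)<1.22$. Hence $|E(x)|\le1.5/x$, and
\[
|S(x)-f(x)|=|\mathcal T^{-1}E(x)|\le1.5\,J/x\le1\qquad(x\ge3).
\]
It follows that $0.6<1-2\gamma/3\le S\le3$ on $[3,\infty)$. On $[1,3]$ we have $S=\arccosh$. This proves the bounds on $b$.

\paragraph{The tail inequality} Integrating $\mathcal TS=\arccosh$ against $x^{-2}\,dx$ gives $\frac{\pi^2}8\int_1^\infty S(t)t^{-2}\,dt=\frac\pi2$. Therefore
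\[
D(g)\triangleq\int_g^\infty\frac{S(t)}{t^2}\,dt-\frac4{\pi g^2}
\]
vanishes at $g=1$. For $g\ge3$, $D(g)\ge0.6/g-4/(\pi g^2)>0$. On $[1,3]$, $g^3D'(g)=8/\pi-g\arccosh g$ changes sign once, from positive to negative. So $D\ge0$ on this interval as well.
\end{IEEEproof}

\section{Proof of the Splitting Theorem}\label{a:split}

\begin{IEEEproof}[Proof of Theorem~\ref{t:split}]
Let $Z$ be positive and $(A,\eta)$-regular with constants $c,d$. We may assume $\eta\le1/2$. Lemma~\ref{l:signs}, with $\alpha=1$ and $h_j=B^{-1}(j)$, provides a positive sequence $Z_0=(ig_k)$ with $g_k\ge1$. It is regular with exponent $1/2$ and some constants $c_0,d_0$. We extract from $Z$ an approximate copy of $RZ_0$, where $R$ is large.

Divide $(1,\infty)$ into consecutive intervals of the form $(t,t+t^{1-\eta/2}]$. As $t\to\infty$, such an interval contains the moduli of $(c+o(1))\,t^{1-\eta/2}\ln t$ points of $Z$. It contains none of the numbers $Rg_k$ if $t<R/2$, and otherwise
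\[
O\big(R^{-1}t^{1-\eta/2}\ln t+\sqrt{t/R}\,\big)
\]
of them. For large $R$ we can therefore choose distinct terms $\zeta_{j(k)}$ of $Z$ with $|\zeta_{j(k)}|$ in the same interval as $Rg_k$. Call this subsequence $Z_1$ and its complement $Z_2$. Then
\[
|\zeta_{j(k)}/R-ig_k|\le CR^{-\eta/2}g_k^{1-\eta/2}.
\]
By Lemma~\ref{l:move}, the sequences $Z_1/R$ are uniformly regular with exponent $\eta/4$, and $F_{Z_1/R}\to F_{Z_0}$ locally uniformly. By Theorem~\ref{t:stab}(ii), $Z_1/R$, and hence $Z_1$, is positive for large $R$.

The counting function of $Z_2$ is
\[
\Big(c-\frac{c_0}R\Big)r\ln r+\Big(d+\frac{c_0\ln R-d_0}R\Big)r+O(r^{1-\eta/4}),\qquad r\ge1,
\]
uniformly in $R$. So these sequences are also uniformly regular. Since $F_{Z_1}(z)=F_{Z_1/R}(z/R)\to1$, we have $F_{Z_2}\to F_Z$ pointwise. By Theorem~\ref{t:stab}(ii), $Z_2$ is positive for large $R$.

Now repeat the construction, each time splitting the part with the smaller variance and keeping the other. The variance of the unsplit remainder tends to zero. The centered independent variables attached to the kept parts thus form a series that converges in $L^2$ and almost surely. Up to an additive constant, its sum has MGF $F_Z$. The densities are analytic by Theorem~\ref{t:stab}(i).
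\end{IEEEproof}

\section{Proof of the Sharp Resolution Formula}\label{a:main}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
We work with $V$. Variances are converted to log-variances of factors of $X$ by multiplying by $4\kp^2\sigma^4=\sigma^2/a$. List the upper zeros of $M$ as $\zeta_1,\zeta_2,\ldots$ by nondecreasing modulus. For large $a$, Theorem~\ref{t:zeros} applies at every radius. It gives $|\zeta_k|\ge1-o(1)$ and $\arg\zeta_k=\pi/2+o(1)$ uniformly in $k$, and $\zeta_1\to i$.

\paragraph{Lower bound} By~\eqref{eq:var}, $\Delta_N\ge(1+o(1))\sigma^2/N$. In any decomposition of $V$ into independent summands, some summand $U$ has an MGF $F$ that vanishes at $\zeta_1=x_1+iy_1$. By Proposition~\ref{p:inherit} and Hadamard's theorem,
\[
(\ln F)''(x)=-2\re\sum_{k\in\mathcal S}\frac1{(x-\zeta_k)^2}=(2+o(1))\sum_{k\in\mathcal S}\frac1{|\zeta_k|^2},\qquad x\in\{0,x_1\},
\]
where $\mathcal S$ indexes the upper zeros of $F$. The error is uniform in $\mathcal S$. The law of $U$ tilted by $e^{x_1U}$ has variance $(\ln F)''(x_1)$, and its characteristic function vanishes at $y_1$. Proposition~\ref{p:MT} gives
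\[
\Var U=(1+o(1))\,(\ln F)''(x_1)\ge(1+o(1))\,\pi^2/4 .
\]
This proves the lower bound in~\eqref{eq:main}.

\paragraph{The extremal factor} Under the hypothesis of the last statement, $\Var U\to\pi^2/4$, so $\sum_{\mathcal S}|\zeta_k|^{-2}$ is bounded. The inequality $|(1-w)e^w|\le e^{|w|^2/2}$ then bounds the MGF of $U-\EE[U]$ by $e^{C|z|^2}$. Every subsequence has a further subsequence along which these MGFs converge locally uniformly. The limit is the MGF of a centered law with variance $\pi^2/4$, and it vanishes at $i$. By Proposition~\ref{p:MT}, this law is that of $\pi/2$ times a random sign.

\paragraph{A reference sum of signs} We turn to the upper bound. For $\tau\in[0,1]$ put
\[
h_j\triangleq B^{-1}\Big(\frac{j-\tau}a\Big),\qquad j\ge1 .
\]
Lemma~\ref{l:signs} applies with $\alpha=a$ and $\psi=\lfloor aB+\tau\rfloor-aB$. By dominated convergence, $\int_1^\infty\psi(g)g^{-2}\,dg$ is continuous in $\tau$. It is nonpositive at $\tau=0$ and nonnegative at $\tau=1$. Choose $\tau$ so that it vanishes. Then $Z(h)$ has counting function $an_0(r)+O(\sqrt{ar})$ for $r\ge1$. List its points as $ir_1,ir_2,\ldots$ with $1\le r_1\le r_2\le\cdots$.

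\paragraph{Matching the zeros} Put $\rho_k=\max\{1,|\zeta_k|\}$. The two counting estimates show that $|an_0(s)-k|\le C(as)^{1-\eta_0}$, both for $s=\rho_k$ and for $s=r_k$. By the convexity of $n_0$,
\[
n_0(1+|\rho_k-r_k|)\le|n_0(\rho_k)-n_0(r_k)|\le Ca^{-\eta_0}\max\{\rho_k,r_k\}^{1-\eta_0}.
\]
Since $n_0(1+s)\ge C^{-1}\min\{s,s^{3/2}\}$, it follows that $|\rho_k-r_k|\le Ca^{-\eta_0/2}\max\{\rho_k,r_k\}^{1-\eta_0}$. In particular, $\rho_k\le2r_k$ for large $a$. With the first claim of Theorem~\ref{t:zeros}, we obtain
\begin{equation}\label{eq:match}
|\zeta_k-ir_k|\le Ca^{-\eta_0/2}\,r_k^{1-\eta_0}\qquad\text{for all }k .
\end{equation}

\paragraph{Exact factors} A single sign has no density, so Theorem~\ref{t:stab} cannot be applied to it. We therefore combine each of the larger signs with infinitely many much smaller ones. Fix $L\ge1$ and put $J=\lceil La\rceil$. For $1\le l\le J$, let $h^{(l)}\triangleq(h_{l+kJ})_{k\ge0}$. These sequences satisfy the hypothesis of Lemma~\ref{l:signs} with $\alpha=a/J\in[1/(2L),1/L]$. So the sequences $Z(h^{(l)})$ are regular, uniformly in $a$ and $l$, and they partition $Z(h)$.

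Replace each $ir_k$ by $\zeta_k$. This partitions the upper zeros of $M$ into sequences $Z_1,\ldots,Z_J$, and
\begin{equation}\label{eq:prod}
M(z)=e^{mz}\prod_{l=1}^JF_{Z_l}(z).
\end{equation}
By~\eqref{eq:match} and Lemma~\ref{l:move}, the $Z_l$ are uniformly regular, and
\begin{equation}\label{eq:close}
F_{Z_l}-F_{Z(h^{(l)})}\to0\quad\text{on compact sets, uniformly in }l .
\end{equation}

We claim that all $Z_l$ are positive when $a$ is large. Otherwise, take a sequence of counterexamples with $a\to\infty$ and $l/a\to\theta\in[0,L]$. Then $h_{l+kJ}\to h_k'\triangleq B^{-1}(\theta+kL)$ for each $k\ge0$, and $h_{l+kJ}\ge kL$. Together with~\eqref{eq:close}, this gives $F_{Z_l}\to F_{Z(h')}$. The sequence $Z(h')$ is positive by Lemma~\ref{l:signs} with $\alpha=1/L$. This contradicts Theorem~\ref{t:stab}(ii).

Thus~\eqref{eq:prod} decomposes $V-m$ exactly into $J$ independent summands with strictly positive analytic densities. Write their variances as $(\pi^2/4)\,w_l$. By~\eqref{eq:close}, Lemma~\ref{l:signs} and~\eqref{eq:var}, uniformly in $l$,
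\begin{equation}\label{eq:w}
h_l^{-2}-o(1)\le w_l\le h_l^{-2}+\frac2{L^2}+o(1),\qquad\qquad\Sigma\triangleq\sum_{l=1}^Jw_l=(1+o(1))\,N_* .
\end{equation}

\paragraph{Balancing the variances} We have $a\int_{h_k}^{h_{k+1}}b=1$, $h_{J+1}\ge L$ and $b<1$. The inequality in~\eqref{eq:mob} therefore gives
\[
\sum_{k=l}^Jh_k^{-2}\ \ge\ a\int_{h_l}^{h_{J+1}}\frac{b(t)}{t^2}\,dt\ \ge\ N_*\,h_l^{-2}-\frac aL\,.
\]
Combining this with~\eqref{eq:w} and $J=O(a)$, we get
\begin{equation}\label{eq:tail}
w_l-\frac1{N_*}\sum_{k=l}^Jw_k\le\frac2{L^2}+\frac{\pi^2}{4L}+o(1)\le\frac5L+o(1).
\end{equation}

Let $N\le N_*$. Distribute $w_1,\ldots,w_J$, in this order, among $N$ groups, always adding to a group with the smallest current total. This is Graham's scheduling rule~\cite{Graham}. Just after receiving $w_l$, the total of that group is at most
\[
w_l+\frac1N\sum_{k<l}w_k=\frac\Sigma N+w_l-\frac1N\sum_{k=l}^Jw_k\le\frac\Sigma N+\frac5L+o(1)\le\Big(1+\frac5L+o(1)\Big)\frac{N_*}N\,,
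\]
where we used~\eqref{eq:tail} and $N\le N_*$. No group is empty, since $J\ge N$. Add the summands within each group, and absorb $m$ into one group. This gives a factorization of $X$ into $N$ factors with log-variances at most $(1+5/L+o(1))\,\sigma^2/N$, uniformly in $N\le N_*$.

For $N>N_*$, start from $\lfloor N_*\rfloor$ groups. The zeros of a group form a regular positive sequence, so Theorem~\ref{t:split} splits it into as many parts as needed. This does not increase the largest variance. Letting first $a\to\infty$ and then $L\to\infty$ proves the upper bound in~\eqref{eq:main}.
\end{IEEEproof}

\end{document}
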